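# Tight Approximation Ratios for Sparse PCA Paths with Few Swaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Xie proved that the greedy algorithm for sparse principal component analysis (SPCA) has approximation ratio $1/k$ and that $s$-swap local search has ratio $s/k$. We determine how far these guarantees can be raised by any method that builds supports for $k=1,\dots,n$ with one insertion and a limited number of swaps per step, given unlimited computation. With $s\ge1$ swaps per step and $n\ge 2s$ features, the best ratio holding for all $k$ is $1/2+\Theta((s/n)\log(n/s))$. With $\lceil\theta k\rceil$ swaps at step $k$, where $0<\theta\le1$, the best ratio over all dimensions is exactly $(1+\theta)/2$. Rank-two matrices already impose both limits. Randomization removes the barrier at $1/2$: the best expected ratio is $1-1/\sqrt{8s}+O(s^{-3/4})$ as $s\to\infty$. The matching constructions take optimal supports as input, and they also convert approximate supports with the same relative loss.

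*Key words:* Sparse PCA, Greedy, Local Search, Incremental Maximization, Worst-Case Examples

## 1. Introduction

Let $\boldsymbol A=\boldsymbol C^\top\boldsymbol C$ be a nonzero $n\times n$ covariance matrix, and let $\boldsymbol c_1,\dots,\boldsymbol c_n$ be the columns of $\boldsymbol C$. For each $k\in[n]$, sparse principal component analysis (SPCA) is the problem

$$
w_k:=\max_{S\subseteq[n],\,|S|\le k}f(S),\qquad f(S):=\lambda_{\max}\Big(\sum_{i\in S}\boldsymbol c_i\boldsymbol c_i^\top\Big).\tag{1}
$$

Li and Xie [8] analyzed two heuristics for (1). The greedy algorithm inserts one feature at a time and guarantees $w_k/k$. The $s$-swap local search exchanges up to $s$ features at a time and guarantees $sw_k/k$. Their examples show that neither analysis can be improved when $k\le n/2$.

Those examples defeat a particular rule for choosing moves, namely immediate improvement of $f$. They leave open what insertions and swaps can achieve under the best rule. This matters because $k$ is seldom known beforehand. The greedy algorithm serves all values of $k$ at once, and raising $k$ never withdraws a feature that the analyst has already interpreted. The following definition measures how much of this stability is kept.

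**Definition 1.** A *path* is a sequence $S_1,\dots,S_n\subseteq[n]$ with $|S_k|=k$. With $S_0:=\emptyset$, it makes $|S_{k-1}\setminus S_k|$ *swaps* at step $k$. Its *ratio* is $\min_k f(S_k)/w_k$. The *expected ratio* of a random path is $\min_k\mathbb E[f(S_k)]/w_k$.

The greedy algorithm produces a path without swaps. We study three worst-case quantities, each an infimum over instances of the best value achievable on that instance:

- $\rho(n,s)$ is the ratio with $n$ features and at most $s$ swaps per step.
- $\rho_{\rm lin}(\theta)$ is the ratio with arbitrary $n$ and at most $\lceil\theta k\rceil$ swaps at step $k$.
- $\rho_{\rm rand}(s)$ is the expected ratio with arbitrary $n$, where every realization makes at most $s$ swaps per step.

### 1.1. Summary of Main Contributions and Organization

(i) Section 2 gives the tools that turn separately computed supports into a path.

(ii) Section 3 proves that $\rho(n,s)=1/2+\Theta((s/n)\log(n/s))$ for $s\ge1$ and $n\ge2s$. Thus one swap per step reaches $1/2$, and $o(n)$ swaps per step reach no larger constant. It also proves that $\rho_{\rm lin}(\theta)=(1+\theta)/2$ for $\theta\in(0,1]$. One rank-two example gives both upper bounds.

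(iii) Section 4 proves that $\rho_{\rm rand}(s)=1-1/\sqrt{8s}+O(s^{-3/4})$. To obtain the sharp constant, we select supports by a proximal map and adjust the switching times to offset its error.

**Table 1. Guarantees for SPCA paths**

| Swaps at step $k$ | Ratio | Status |
|---|---|---|
| none, greedy rule | $1/k$ at step $k$ | tight for this rule when $k\le n/2$ [8] |
| none | $\approx1/2.618$ | guarantee [2] |
| none, randomized | $1/1.772$ | guarantee [6] |
| $s$, with $1\le s\le n/2$ | $1/2+\Theta((s/n)\log(n/s))$ | best possible (Corollary 1) |
| $\lceil\theta k\rceil$, with $0<\theta\le1$ | $(1+\theta)/2$ | best possible (Corollary 1) |
| $s\to\infty$, randomized | $1-1/\sqrt{8s}+O(s^{-3/4})$ | best possible (Corollary 2) |

Our upper bounds need no complexity assumption. They concern the net change between consecutive supports, so they do not limit a method that may replace many features, such as local search run to convergence. The matching guarantees use optimal supports, which are NP-hard to find. Polynomial-time consequences are given after Theorem 1.

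### 1.2. Relevant Literature

*Algorithms for SPCA.* Greedy paths were developed in [5, 9], and the ratios $1/k$ and $s/k$ are from [8]. Chan et al. [4] find a support of value at least $\max\{k^{-1/2},k/n\}w_k$ in polynomial time. Asteris et al. [1] solve (1) in polynomial time for fixed rank. These last two guarantees treat each $k$ separately.

*Incremental Maximization.* The closest work concerns paths without swaps for monotone *accountable* functions, meaning that every nonempty $S$ has an element whose removal loses at most $f(S)/|S|$. The objective in (1) is of this kind. Bernstein et al. [2] obtained the competitive ratio $(3+\sqrt5)/2\approx2.618$, where a competitive ratio is the reciprocal of our ratio. Disser et al. [6] proved a lower bound of $2.246$ and gave a randomized $1.772$-competitive algorithm. For submodular objectives, which do not include (1), Bienkowski et al. [3] place the competitive ratio in $[1.25,1.373]$. Limited swaps also appear in consistent submodular maximization (see, e.g., [7]), where the ground set grows and $k$ stays fixed.

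We borrow two ideas from [2]: sorted optimal solutions of geometrically growing sizes, and examples built from blocks with power-law values. The random shift of a geometric schedule is used in [6]. We also use the proximal map of Moreau [10] and the averaging principle of Yao [11].

*Notation.* We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$, and $\boldsymbol e_i$ for the $i$-th unit vector. For an ordering $\pi$ of $[n]$, the set of its first $t$ features is $\pi[t]$. All constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

## 2. From Supports to Paths

Fix supports $T_1,\dots,T_n$ with $|T_j|\le j$, at least one of which has positive value. Define the benchmark

$$
v(x):=\max_{j\in[n]}f(T_j)\min\{1,x/j\},\qquad x>0.\tag{2}
$$

The function $v(x)$ is nondecreasing, $v(x)/x$ is nonincreasing, and $v(k)\ge f(T_k)$.

**Lemma 1.** *For every $x>0$, there is an ordering $\pi_x$ such that $f(\pi_x[t])\ge v(x)\min\{1,t/x\}$ for all $t\in[n]$. In particular, if every $T_j$ is optimal, then $v(k)=w_k$ for all $k\in[n]$.*

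*Proof.* Let $j$ attain the maximum in (2), and let $\boldsymbol u$ be a unit leading eigenvector of $\sum_{i\in T_j}\boldsymbol c_i\boldsymbol c_i^\top$. Sort all features by decreasing score $(\boldsymbol c_i^\top\boldsymbol u)^2$. The first $j$ scores sum to at least $f(T_j)$, so

$$
f(\pi_x[t])\ge f(T_j)\min\{1,t/j\}\ge f(T_j)\min\{1,x/j\}\min\{1,t/x\}.
$$

Taking $x=t=k$ gives $v(k)\le w_k$, which proves the last claim. □

Let $s_k\ge1$ be the number of swaps allowed at step $k$. A *draft* is a sequence of sets with $R_0=\emptyset$, $|R_k|\le k$, and $|R_k\setminus R_{k-1}|\le s_k+1$. Since $f$ is monotone, the next lemma shows that it suffices to construct drafts.

**Lemma 2.** *For every draft, there is a path with $S_k\supseteq R_k$ that makes at most $s_k$ swaps at step $k$.*

*Proof.* Given $S_{k-1}\supseteq R_{k-1}$, the set $W=S_{k-1}\cup R_k$ satisfies $k-1\le|W|\le k+s_k$. If $|W|=k-1$, add any feature. Otherwise, delete $|W|-k$ elements of $W\setminus R_k$. □

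The basic operation is a *handover*, which assembles a prefix of a new ordering while the old ordering still supplies the value.

**Lemma 3.** *Let $\pi,\pi'$ be orderings and let $1\le i<k\le n$. Let $a_i,\dots,a_{k-1}$ be nonnegative integers with $a_i\le i$ and increments in $\{0,1\}$. Suppose that $q\in[k]$ and*

$$
\text{(a)}\ \ a_i+k-1\ge2i,\qquad\qquad\text{(b)}\ \ a_{k-1}+q\le k+s_k.
$$

*Then a draft ending in $R_i=\pi[a_i]$ extends to one with $R_t\supseteq\pi[a_t]$ for $i\le t<k$ and $R_k=\pi'[q]$.*

*Proof.* For $i\le t<k$, let $N_t=\min\{t,\ a_i+2(t-i)\}$ and $R_t=\pi[a_t]\cup\pi'[N_t-a_t]$. The increments of $N_t$ lie in $\{1,2\}$. Hence $N_t-a_t$ starts at zero and is nondecreasing, and each step adds at most two features. By (a), $N_{k-1}=k-1$. The last step therefore adds at most $(q-k+1+a_{k-1})_+$ features, which is at most $s_k+1$ by (b). □

## 3. Deterministic Paths

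This section proves two guarantees and then gives an example that matches them.

### 3.1. A Guarantee for General Swap Budgets

**Theorem 1.** *Suppose that $s_1=1$ and $s_{k+1}-s_k\in\{0,1\}$ for all $k$. There is a path with at most $s_k$ swaps at step $k$ such that*

$$
f(S_k)\ge\frac{k+s_k}{2k}\,v(k)\qquad\forall k\in[n].
$$

*Proof.* Let $q_t=\lceil(t+s_t)/2\rceil$. Then $q_t\le t$, and its increments lie in $\{0,1\}$. Start from $R_1=\pi_1[1]$.

Suppose that the draft ends in $R_i=\pi_i[q_i]$, and let $k$ be the first index with $q_k>i$. Then $k>i$, $q_{k-1}=i$, and $q_k=i+1$. We apply Lemma 3 with $\pi=\pi_i$, $\pi'=\pi_k$, $a_t=q_t$, and $q=q_k$.

- Condition (a) holds because $q_i\ge q_{k-1}-(k-1-i)=2i-k+1$.
- Condition (b) holds because $q_{k-1}+q_k=2q_k-1\le k+s_k$.

For $i\le t<k$, we have $q_t\le i\le t$, so Lemma 1 gives

$$
f(R_t)\ge q_t\,v(i)/i\ge q_t\,v(t)/t.
$$

Now repeat from $k$. If no index $k\le n$ has $q_k>i$, finish with $R_t=\pi_i[q_t]$, for which the same estimate holds. □

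We make three remarks about Theorem 1.

(i) With $s_k=\min\{s,k\}$ and optimal supports, the guarantee is $(k+s)/(2k)$ for every $k\ge s$.

(ii) Given the supports, the construction needs only eigenvector computations and sorting. With [4], it gives in polynomial time a single-swap path satisfying $f(S_k)\ge\frac12\max\{k^{-1/2},k/n\}w_k$. With [1], it gives ratio $1/2$ in polynomial time for fixed rank.

(iii) Looking ahead is necessary. For $k\ge s+3$, take one feature $\sqrt{s+2}\,\boldsymbol e_1$, another $k-1$ features $\boldsymbol e_1/\sqrt k$, and $k$ features $\boldsymbol e_2$. The rule that always takes the best set obtainable by one insertion and at most $s$ swaps selects only features along $\boldsymbol e_1$ through step $k$. Its ratio there is below $(s+3)/k$.

### 3.2. A Sharper Guarantee in Finite Dimension

For a constant budget $s\le n$, Theorem 1 gives $\rho(n,s)\ge1/2+s/(2n)$. Choosing the handover times from the data gains a logarithmic factor in the second term.

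**Theorem 2.** *For $n>s\ge1$, there is a path with at most $s$ swaps per step such that*

$$
f(S_k)\ge\Big(\frac12+\frac{s}{300n}\ln\frac ns\Big)v(k)\qquad\forall k\in[n].
$$

*Proof.* See Appendix A.1. □

### 3.3. A Rank-Two Worst-Case Example

In the following example, one direction is best for small $k$ and an orthogonal direction is best for large $k$. The lead of the first grows just fast enough to rule out an early handover.

**Example 1.** For integers $m\ge g\ge1$ and $n\ge11m$, let $F(0)=0$ and

$$
F(t)=t+Y(t),\qquad Y(t)=g\big(3+\log_2(1+t/g)\big),\qquad t\in[m].
$$

Set $\boldsymbol c_i=\sqrt{F(i)-F(i-1)}\,\boldsymbol e_1$ for $i\le m$, and $\boldsymbol c_i=\boldsymbol e_2$ for $m<i\le n$.

**Proposition 1.** *Suppose that a path for Example 1 has ratio $r>1/2$.*

*(i) If it makes at most $g-1$ swaps per step, then $2r-1\le(Y(m)+g)/m$.*

*(ii) If it makes at most $\lceil\theta k\rceil$ swaps at step $k$, where $0<\theta\le1$, then $2r-1\le\theta+\max\{1/g,\ (Y(m)+3)/m\}$.*

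*Proof.* The increments of $F$ are positive and nonincreasing. Thus a set with $a$ features along $\boldsymbol e_1$ and $\beta$ features along $\boldsymbol e_2$ has value at most $\max\{F(a),\beta\}$. Moreover, $w_t=F(t)$ for $t\le m$, and $w_t\ge t$ for $t\le n-m$.

Let $\beta_k$ count the features along $\boldsymbol e_2$ in $S_k$. Since $w_1\ge4$, we have $\beta_1<rw_1$. Since $\log_2(1+x)\le x$ for $x\ge1$, we have $F(m)\le5m\le w_{n-m}/2$, which forces $\beta_{n-m}\ge rw_{n-m}$. Hence some $t$ with $1\le t<n-m$ satisfies $\beta_t<rw_t$ and $\beta_{t+1}\ge rw_{t+1}$.

Let $a=t-\beta_t$ and $\nu=|S_{t+1}\setminus S_t|$. Then $1\le a\le\min\{t,m\}$ and

$$
a+Y(a)\ge rw_t,\qquad t-a+\nu\ge rw_t.\tag{3}
$$

Adding these inequalities gives

$$
t+Y(a)+\nu\ge2rw_t.\tag{4}
$$

**Part (i).** Here $\nu\le g$. Suppose that $t\le m$. The second inequality in (3) gives $t-a+g>(t+3g)/2$, that is, $a+g<(t+g)/2$. Therefore $Y(a)+g<Y(t)$, and the left side of (4) is below $w_t$. This contradicts $r>1/2$. So $t>m$, and (4) with $w_t\ge t$ proves the claim.

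**Part (ii).** Here $\nu\le\theta t+3$. If $t\le m$, then $t+Y(a)\le w_t$, so (4) gives

$$
2r-1\le\frac{\nu}{w_t}\le\frac{\theta t+3}{t+3g}\le\theta+\frac1g.
$$

If $t>m$, then (4) with $w_t\ge t$ gives $2r-1\le\theta+(Y(m)+3)/m$. □

**Corollary 1.** *For $s\ge1$, $n\ge2s$, and $\theta\in(0,1]$,*

$$
\rho(n,s)=\frac12+\Theta\Big(\frac sn\log\frac ns\Big),\qquad\rho_{\rm lin}(\theta)=\frac{1+\theta}2.
$$

*Both statements remain true if only matrices of rank at most two are allowed.*

*Proof.* The lower bounds follow from Theorem 2 and from Theorem 1 with $s_k=\lceil\theta k\rceil$, using optimal supports.

If $n\ge11(s+1)$, Proposition 1(i) with $g=s+1$ and $m=\lfloor n/11\rfloor$ gives the first upper bound. Otherwise $2\le n/s\le22$, and $\rho(n,s)\le1$ suffices. For the second upper bound, use Proposition 1(ii), letting $m\to\infty$ and then $g\to\infty$. □

## 4. Randomized Paths

A handover can halve the value, but with many swaps it is brief. Randomizing its time spreads the loss over many values of $k$. Frequent handovers keep the support up to date, and rare ones incur this loss less often. This section finds the asymptotically optimal balance.

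### 4.1. A Proximal Schedule

We first solve a continuous scheduling problem. On a logarithmic scale, $\sigma$ selects the support size and $b$ selects the switching times. For a function of $z$, let $\langle\cdot\rangle$ denote its average over $z\in[-1,1]$.

**Lemma 4.** *Let $H:\mathbb R\to\mathbb R$ be 1-Lipschitz. There are a nondecreasing function $\sigma$ and a differentiable function $b$ on $\mathbb R$ such that $b'\ge2/3$, $b'$ is 8-Lipschitz, and for every $y$,*

$$
\Lambda(y)+\frac1{2b'(y)}\le1,\quad\text{where}\quad\Lambda(y):=\big\langle|\sigma(y+z)-b(y)|+H(b(y))-H(\sigma(y+z))\big\rangle.\tag{5}
$$

*Proof.* We proceed in three steps.

**Step 1. The schedule.** Let $\sigma(u)$ be the largest maximizer of $H(x)-(x-u)^2$ over $x$, and let $p(u)=\sigma(u)-u$. Comparison with $x=u$ gives $p^2\le|p|$, so $|p|\le1$. For any $\beta\in\mathbb R$, define

$$
\Psi_\beta(u):=\max_x\big\{H(x)-(x-\beta)^2+2(x-\beta)(u-\beta)\big\}.\tag{6}
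$$

This function is convex and is at least $H(\beta)$. The maximum is attained at $\sigma(u)$, so $2(\sigma(u)-\beta)$ is a subgradient at $u$. In particular, $\sigma$ is nondecreasing.

Let $\psi(z)=|z|(1-|z|)$ and $\phi(z)=-\psi'(z)=2z-\operatorname{sgn}z$ on $[-1,1]$, both extended by zero. Direct integration gives

$$
\langle\psi\rangle=\tfrac16,\qquad\langle\psi^2\rangle=\tfrac1{30},\qquad\langle\phi^2\rangle=\tfrac13,\qquad\langle\phi\psi\rangle=0.
$$

Define

$$
b(y):=y+2\langle\psi(z)p(y+z)\rangle=\tfrac23y+2\langle\psi(z)\sigma(y+z)\rangle.
$$

The first expression gives $b'(y)=1+2\langle\phi(z)p(y+z)\rangle$. This is 8-Lipschitz because $|p|\le1$ and $\phi$ has total variation 8. The second expression gives $b'\ge2/3$.

**Step 2. A quadratic bound on $\Lambda$.** Fix $y$, and write

$$
\beta=b(y),\qquad c=y-\beta,\qquad p=p(y+z),\qquad d=\sigma(y+z)-\beta=c+z+p.
$$

Let $z_0$ minimize $\Psi_\beta(y+z)$ on $[-1,1]$. The derivative of this function is $2d$ almost everywhere. It is nonpositive on $(-1,z_0)$ and nonnegative on $(z_0,1)$. Integrating outward from $z_0$ gives

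$$
\langle\Psi_\beta(y+z)\rangle-H(\beta)\ \ge\ \langle\Psi_\beta(y+z)\rangle-\Psi_\beta(y+z_0)\ =\ 2\langle|d|-zd\rangle.
$$

By (6), $H(\sigma(y+z))=\Psi_\beta(y+z)+d^2-2d(c+z)$. Using also $|d|\ge d\operatorname{sgn}z$, we obtain

$$
\begin{aligned}
\Lambda(y)&\le\langle-|d|+2d(c+2z)-d^2\rangle\\
&\le\langle(c+z+p)(c+3z-\operatorname{sgn}z-p)\rangle\\
&=\tfrac12+c^2+\langle\phi p\rangle-\langle p^2\rangle.
\end{aligned}
$$

**Step 3. The balance.** Let $\xi=2\langle\phi p\rangle=b'(y)-1\ge-1/3$. Since $c=-2\langle\psi p\rangle$, Bessel's inequality gives

$$
\langle p^2\rangle\ge3\langle\phi p\rangle^2+30\langle\psi p\rangle^2=\tfrac34\xi^2+\tfrac{15}2c^2.
$$

Hence $\Lambda(y)\le\frac12+\frac12\xi-\frac34\xi^2$, and

$$
2b'(y)(1-\Lambda(y))\ge(1+\xi)\big(1-\xi+\tfrac32\xi^2\big)=1+\tfrac12\xi^2(1+3\xi)\ge1.
$$

This is (5). □

**Theorem 3.** *For every $s\ge1$, there is a random path with at most $s$ swaps per step such that*

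$$
\mathbb E[f(S_k)]\ge\Big(1-\frac1{\sqrt{8s}}-O\Big(\frac1s\Big)\Big)v(k)\qquad\forall k\in[n].
$$

*Proof.* We may assume that $s$ exceeds an absolute constant. Let $h=1/\sqrt{2s}$ and $s'=s-1/2$. By the two monotonicity properties of $v$, the function

$$
H(x):=\frac2h\ln v(e^{hx})-x
$$

is 1-Lipschitz. Take $\sigma$ and $b$ from Lemma 4.

**Step 1. The draft.** Draw $U$ uniformly from $[0,2)$. For $i\in\mathbb Z$, let

$$
u_i=U+2i,\qquad\pi^i=\pi_{\exp(h\sigma(u_i))},\qquad t_i=\exp(h\,b(u_i+1)).
$$

We call $\pi^i$ *active* for $k\in[t_{i-1},t_i)$. Since $b'\ge2/3$, consecutive values of $\ln t_i$ differ by at least $4h/3$.

For $k\in[n]$, choose $i$ minimizing $|\ln k-\ln t_i|$. Round $k/2+s'(k-t_i)$ down if $k<t_i$ and up otherwise, and clip the result to $[0,k]$. Call this integer $m_k$, and set

$$
R_k=\pi^i[k-m_k]\cup\pi^{i+1}[m_k].
$$

Then $R_k$ contains a prefix of the active ordering of length at least $(1-\delta_k)k$, where

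$$
\delta_k:=\big(\tfrac12-s'|1-t_i/k|\big)_+.
$$

We check that $|R_k\setminus R_{k-1}|\le s+1$. This is automatic for $k\le s+1$, so let $k\ge s+2$.

- If $k-1$ and $k$ use the same index $i$, the unrounded quantity increases by exactly $s$. Thus $\Delta=m_k-m_{k-1}$ lies in $[0,s+1]$, and at most $\Delta+(1-\Delta)_+\le s+1$ features enter.
- Otherwise, $\ln(k-1)$ and $\ln k$ are both within $1/s$ of the midpoint of two consecutive values of $\ln t_i$. They are at distance at least $2h/3-1/s$ from each of these values. For large $s$, this gives $\delta_{k-1}=\delta_k=0$. Both sets are then prefixes of the same ordering, and one feature enters.

**Step 2. The loss from the active ordering.** Fix $k$, and define $y$ by $h\,b(y)=\ln k$. The active ordering has $u_i=y+z$ with $z$ uniform on $[-1,1]$. Let $x=\exp(h\sigma(y+z))$, and let $\ell(z)\ge0$ be the expression averaged in (5). By the definition of $H$,

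$$
v(x)\min\{1,k/x\}=v(k)\,e^{-h\ell(z)/2}.
$$

Lemma 1 now gives $f(R_k)/v(k)\ge(1-\delta_k)e^{-h\ell(z)/2}$. Therefore

$$
\mathbb E[f(R_k)]/v(k)\ge1-\tfrac h2\Lambda(y)-\mathbb E[\delta_k].\tag{7}
$$

**Step 3. The loss from handovers.** The points $u_i+1$ have intensity $1/2$ on the real line. Substituting $\zeta=e^{hb(y')}/k-1$ gives

$$
\mathbb E[\delta_k]\le\frac12\int\Big(\frac12-s'\big|1-e^{hb(y')}/k\big|\Big)_+dy'=\int\frac{(1/2-s'|\zeta|)_+}{2h(1+\zeta)\,b'(y')}\,d\zeta.
$$

Where the integrand is nonzero, $\zeta=O(1/s)$ and $|y'-y|=O(1/(sh))=O(h)$. Hence $(1+\zeta)b'(y')=(1+O(h))b'(y)$. The numerator integrates to $1/(4s')$, so

$$
\mathbb E[\delta_k]\le\frac{1+O(h)}{8sh\,b'(y)}=\frac h2\cdot\frac1{2b'(y)}+O(h^2).
$$

By (5) and (7), the total loss is at most $h/2+O(h^2)=1/\sqrt{8s}+O(1/s)$. □

### 4.2. A Matching Example

**Example 2.** For integers $N>L\ge1$, let $I=\{N-L+1,\dots,N\}$. For each $j\in I$, create a block $B_j$ of $j$ features, all equal to $j^{-1/4}\boldsymbol e_j$. Then $f(S)=\max_j|S\cap B_j|/\sqrt j$, and $w_k=\sqrt k$ for $k\in I$.

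**Proposition 2.** *Let $s>256$, let $N$ be sufficiently large in terms of $s$, and let $L=\lfloor s^{-1/4}N\rfloor$. Every path for Example 2 with at most $s$ swaps per step satisfies*

$$
\frac1L\sum_{k\in I}\frac{f(S_k)}{w_k}\le1-\frac1{\sqrt{8s}}+O(s^{-3/4}).
$$

*Proof.* Let $\eta=L/N<1/4$ and $\ell_k=1-f(S_k)/w_k$. Call $k\in I$ *good* if $\ell_k\le\eta$.

**Step 1. Splitting the loss.** For good $k$, let $j(k)$ index a block attaining $f(S_k)$. Give every other $k$ the label of the most recent good index, or of the first good index if none precedes it. If no index is good, use any constant label from $I$. For good $k$ and $j=j(k)$,

$$
1-\ell_k\le\sqrt{\frac{\min\{j,k\}}{\max\{j,k\}}}\le1-\frac{|k-j|}{2N}.
$$

For the other indices, $|k-j(k)|/(2N)\le\eta<\ell_k$. Thus, for all $k\in I$,

$$
\ell_k\ge\frac{|k-j(k)|}{2N}+(\ell_k-\eta)_+.\tag{8}
$$

Suppose that $I$ splits into $m$ maximal intervals of constant label. On an interval of $l$ integers, $\sum_k|k-j|\ge(l^2-1)/4$ for every $j$. By the Cauchy–Schwarz inequality, the first terms in (8) sum to at least $(L^2/m-m)/(8N)$.

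**Step 2. The cost of changing labels.** Let $k<k'$ be consecutive good indices with different labels, and define

$$
M_t=\max_j|S_t\cap B_j|,\qquad\gamma_t=(1-2\eta)N-M_t,\qquad D=(\tfrac12-2\eta)N-s-1.
$$

We have $D>0$ for large $N$. At a good index, the labeled block contributes at least $(1-\eta)(N-L)\ge(1-2\eta)N>N/2$ features. Hence $\gamma_k,\gamma_{k'}\le0$, and block $j(k)$ contributes fewer than $N/2$ features to $S_{k'}$.

Consider the first $t\in(k,k']$ at which block $j(k)$ contributes at most $N/2$ features. Every other block contributed fewer than $N/2$ features at time $t-1$. So $M_t\le N/2+s+1$, that is, $\gamma_t\ge D$. Since $\gamma$ changes by at most $s+1$ per step,

$$
\sum_{k<t<k'}(\gamma_t)_+\ge\sum_{i\in\mathbb Z}\big(D-(s+1)|i|\big)_+\ge\frac{D^2}{s+1}.
$$

Also, $1-\ell_t\le M_t/(N-L)$ implies $(\ell_t-\eta)_+\ge(\gamma_t)_+/N$. The $m-1$ label changes involve disjoint intervals $(k,k')$. Thus the second terms in (8) sum to at least $(m-1)D^2/((s+1)N)$.

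**Step 3. Combining the bounds.** Let $E=D^2/(s+1)-1/8$, which is positive for large $N$. Then

$$
N\sum_{k\in I}\ell_k\ge\frac{L^2}{8m}+mE-\frac{D^2}{s+1}\ge L\sqrt{E/2}-\frac{D^2}{s+1}.
$$

The last expression does not depend on the path. After division by $NL$, its limit as $N\to\infty$ is

$$
\frac{1-4s^{-1/4}}{\sqrt{8(s+1)}}-\frac{(1-4s^{-1/4})^2s^{1/4}}{4(s+1)}=\frac1{\sqrt{8s}}-O(s^{-3/4}).\qquad\square
$$

**Corollary 2.** *As $s\to\infty$, $\rho_{\rm rand}(s)=1-1/\sqrt{8s}+O(s^{-3/4})$.*

*Proof.* Theorem 3 with optimal supports gives the lower bound. For the upper bound, take expectations in Proposition 2 and bound the minimum over $k$ by the average over $I$. □

We make two remarks.

(i) For any prior distribution on $k$, some realization of the path in Theorem 3 achieves the same guarantee on average over that prior. Proposition 2 shows that the constant $1/\sqrt8$ is also sharp for this deterministic problem.

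(ii) Theorems 1–3 use only monotonicity and the orderings of Lemma 1. Such orderings exist for every nonnegative monotone accountable function: repeatedly remove from $T_j$ an element whose removal loses the least, and reverse the order (see [6, Lemma 11]). Conversely, the proof of Lemma 1, applied within a set $S$, shows that the SPCA objective is accountable. The formulas in Corollaries 1 and 2 therefore hold for this whole class on finite ground sets. In particular, its optimal competitive ratio with one swap per step is exactly 2.

## 5. Conclusion

Along a path, the greedy guarantee $1/k$ can be raised to $1/2$ with a single swap per step. Any larger constant requires, in the worst case, replacing a constant fraction of the support at once, even for rank two. Random paths can approach optimality, with a worst-case loss asymptotic to $1/\sqrt{8s}$ as $s$ grows. We have not determined the exact expected ratio for a fixed $s$, the constant in the finite-dimensional correction, or the exact ratio without swaps.

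## Appendix A. Proofs

### A.1. Proof of Theorem 2

Let $x=n/s>1$, $\varepsilon=(\ln x)/(300x)$, and $r=1/2+\varepsilon$. Then $0<\varepsilon<1/96$ and $r<2/3$. Call $j\in[n]$ *reachable* if some draft $R_1,\dots,R_j$ with budget $s$ satisfies $f(R_t)\ge rv(t)$ for all $t\le j$ and ends in $R_j=\pi_j[\lceil rj\rceil]$. It suffices to prove that $n$ is reachable.

The index 1 is reachable. Fix $j\ge2$, assume that all smaller indices are reachable, and let

$$
P=j/v(j),\qquad q(t)=\lceil rPv(t)\rceil.
$$

Call a pair $(i,k)$ with $1\le i<k\le j$ *admissible* if

$$
i\le\lceil r(k-1)\rceil,\qquad v(i)\ge rv(k-1),\qquad q(k)\le k,\qquad i+q(k)\le k+s.\tag{9}
$$

**Step 1. An admissible pair makes $j$ reachable.** Apply Lemma 3 to a draft reaching $i$, with $\pi=\pi_i$, $\pi'=\pi_j$, $a_t=\min\{i,\lceil rt\rceil\}$, and $q=q(k)$. Condition (b) follows from (9). For (a), note that $a_i\ge(i+1)/2$ because $r>1/2$. Also, $k-1>(i-1)/r\ge3(i-1)/2$. Thus the integer $a_i+k-1$ exceeds $2i-1$.

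For $i\le t<k$, Lemma 1 and (9) give

$$
f(R_t)\ge\min\{v(i),\ rt\,v(i)/i\}\ge rv(t).
$$

For $k\le t\le j$, set $R_t=\pi_j[q(t)]$. Since

$$
0\le rP\big(v(t+1)-v(t)\big)\le rPv(t)/t\le rPv(k)/k\le1,
$$

the increments of $q(t)$ lie in $\{0,1\}$, and $q(t)\le t\le j$. Lemma 1 gives $f(R_t)\ge q(t)/P\ge rv(t)$. Finally, $q(j)=\lceil rj\rceil$, so $j$ is reachable.

**Step 2. An admissible pair exists if $j\le s/(4\varepsilon)$.** Take $k=j$ and $i=\lceil r(j-1)\rceil$. The first three conditions in (9) follow from the definitions and the monotonicity of $v(t)/t$. The fourth holds by integrality, because

$$
i+q(j)<r(2j-1)+2<j+\frac s2+\frac32\le j+s+1.
$$

**Step 3. An admissible pair exists if $j>s/(4\varepsilon)$.** Suppose otherwise. For $t\in[j]$, define $Z(t)=Pv(t)-t\ge0$. We claim that if $t<j$ and $Z(t)\le t/4$, then some integer $t'$ satisfies

$$
\frac t6<t'<\frac{2t}3,\qquad Z(t')\le Z(t)+\frac52\varepsilon t-\frac s6.\tag{10}
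$$

Let $k=t+1$, let $i$ be the least positive integer with $v(i)\ge rv(t)$, and put $t'=i-1$. Then $i\le\lceil rt\rceil$, so $t'<2t/3$. Moreover,

$$
rPv(k)\le r(t+Z(t))\Big(1+\frac1t\Big)\le r(t+Z(t))+\frac56\le\frac56k.\tag{11}
$$

Hence $(i,k)$ satisfies the first three conditions in (9), and it must violate the fourth. This gives $rPv(k)>k+s-i=t+s-t'$. By (11),

$$
t'>t+s-r(t+Z(t))-\frac56>\frac t6.
$$

In particular, $t'\ge1$, and the minimality of $i$ gives $Pv(t')<r(t+Z(t))$. Subtracting the lower bound on $t'$ yields

$$
Z(t')<Z(t)+2\varepsilon(t+Z(t))-s+\frac56\le Z(t)+\frac52\varepsilon t-\frac s6.
$$

This proves (10).

Now iterate (10) from $t_0=j-1$, for which $Z(t_0)\le1<4\varepsilon j$. The iterates sum to at most $3j$. After $l$ iterations, we therefore have

$$
t_l\ge6^{-l}j/2,\qquad0\le Z(t_l)\le12\varepsilon j-ls/6.\tag{12}
$$

These bounds imply $Z(t_l)\le t_l/4$ whenever $6^l\le1/(96\varepsilon)$. So the iteration continues until

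$$
l>\log_6\frac1{96\varepsilon}\ge\log_6\frac x{\ln x}\ge\frac{\ln x}{2\ln6}>0.27\ln x.
$$

However, (12) gives $l\le72\varepsilon n/s=0.24\ln x$, a contradiction.

Thus every $j\in[n]$ is reachable, and Lemma 2 completes the proof. □
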